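# The Loading Problem for Saturated-Linear Hopfield Networks is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Training a neural network is known to be unsolvable for specially built architectures with higher order units, and for sinusoidal units. We prove that it is unsolvable for a standard associative memory: the analog Hopfield network with saturated-linear units and synchronous updates. The network is fully connected, self-connections included, and has no hidden units. Its real weights are subject only to symmetry. The learning task is a finite list of binary cues, each of which has to converge, with no time limit, to a prescribed binary memory.

The problem is undecidable even if every cue differs from its memory in at most one bit. No algorithm can even separate the tasks which no such network realizes from those realized by an open set of networks, with all memories as attractors.

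## 1 Introduction

An associative memory is trained for two purposes: given patterns should be equilibria, and given corruptions of these patterns should be repaired by the dynamics. For the networks considered here the first purpose is served by linear programming. The same is true of the second if every repair must take a single step. But a recurrent network can use many steps. Can one decide whether there are weights which make all the required repairs?

This is an instance of Judd's "loading problem" [10]. For feed forward networks it is NP complete with threshold units [4, 10], and $\exists\mathbb R$ complete with linear or rectified linear units [1, 3]. With sigmoid and linear units it is equivalent to the existential theory of the reals with exponentiation, and with sinusoidal units it is undecidable [8].

Wiklicky [18] proved that loading is undecidable for higher order networks with integer weights, and for higher order recurrent networks with real weights. In both cases a diophantine equation is wired into the architecture. He interpreted these results as a sign of computational power, since recurrent networks can simulate Turing machines [15]. Such simulations also make many properties of a *given* network undecidable [5].

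Symmetric networks [2, 9] look like a natural way out. They descend an energy function and have no cycles of length greater than two [12]. The Turing machine simulation for them in [16] needs an external oscillator. Moreover, the architecture of an associative memory is determined by the length of the patterns, so nothing can be wired into it. Attraction radii of a given binary network are hard to compute [7], but that is a finite problem. We know of no earlier undecidability result for training an associative memory.

We will show that the loading problem is undecidable for synchronous symmetric networks with saturated-linear units and self-connections, even if only listed single-bit errors have to be repaired (Theorem 2). Product units, preset weights and integer weights are all absent. The equation is carried by the binary training patterns alone.

The proof has three parts. Section 4 describes a network in which one wrong bit can be repaired only if the weights encode a solution of a given equation. Section 5 uses the energy function to force any successful learner to build a close copy of this network. That step needs external inputs, which are removed in Section 6.

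We take from [18] the idea of turning a real weight into an integer by counting time steps. Time steps also serve as diophantine unknowns in [11], and the use of approximate integers goes back to Richardson [14].

## 2 The Loading Problem

Let $\sigma(s)=\min\{1,\max\{0,s\}\}$, applied to vectors coordinatewise.

**Definition 1** *A Hopfield network with $n$ neurons consists of a real symmetric $n\times n$ matrix $W$ and a vector $b\in\mathbb R^n$. Its states $x\in[0,1]^n$ evolve by*
$$x(t+1)=\sigma(Wx(t)+b).$$

We put $A=W-I$ and call $\varphi(x)=Ax+b$ the *field*, so that $x(t+1)=\sigma(x(t)+\varphi(x(t)))$. Neuron $i$ is *stable* at a binary state $y$ if $(2y_i-1)\varphi_i(y)\ge0$. Thus $y$ is a fixed point exactly if all neurons are stable. If all these inequalities are strict, $y$ is *strictly stable*.

**Definition 2** *A learning task is a finite set of associations $y\mapsto z$, with a cue $y$ and a memory $z$ in $\{0,1\}^n$. A network realizes the task if the trajectory from each cue converges to its memory. It realizes the task strictly if, in addition, every memory is strictly stable.*

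A neighborhood of a strictly stable state is mapped onto that state in one step, also by all nearby networks. Hence a strict realization reaches its memories in finite time, and the strict realizations form an open set.

**Decision Problem 1** ***Hopfield Loading Problem***
INSTANCE: A number $n$ and a learning task $T$ on $\{0,1\}^n$.
QUESTION: Is there a Hopfield network with $n$ neurons which realizes $T$?

A task says nothing about the path from a cue to its memory. Symmetry nevertheless lets us read off linear inequalities between the weights. Put
$$g_i(x)=\varphi_i(x)-A_{ii}\,(x_i-\tfrac12),$$
which does not depend on $x_i$. Let $y$ be binary with $y_i=0$, and let $e_i$ be the $i$-th unit vector. We call $y\mapsto y+e_i$ the *up probe* and $y+e_i\mapsto y$ the *down probe* of $i$ at $y$.

**Lemma 1** *The memory of a realized association is a fixed point. If the up probe of $i$ at $y$ is realized then $g_i(y)>0$. If the down probe is realized then $g_i(y)<0$.*

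*Proof.* The first claim follows from continuity. For the others we use the standard energy function (cf. [12])
$$F(x,x')=\tfrac12|x|^2+\tfrac12|x'|^2-x^{\mathsf T}Wx'-b\cdot(x+x').$$
It is symmetric in its arguments, and $\sigma(Wx+b)$ is the unique minimizer of $F(x,\cdot)$ on the cube. Therefore $F(x(t),x(t+1))$ does not increase with $t$.

If a cue $x(0)$ differs from its memory $z$, then $x(1)\ne x(0)$, and so
$$F(x(0),x(0))>F(x(0),x(1))\ge F(z,z).$$
It remains to note that $F(y,y)-F(y+e_i,y+e_i)=2g_i(y)$. ∎

## 3 Hilbert's Tenth Problem

**Decision Problem 2** ***Hilbert's Tenth Problem***
INSTANCE: A polynomial with integer coefficients.
QUESTION: Does it have an integer zero?

This problem is undecidable, and many-one complete for the recursively enumerable sets [6, 13].

Replace each unknown by half the difference of two new unknowns, and clear denominators. We obtain an integer polynomial $D(z_1,\dots,z_m)$ which has a zero in positive odd integers exactly if the original one has an integer zero. In this case we call $D$ *solvable*, and there is such a zero with all $z_j\ge5$.

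Our weights will encode reciprocals. Choose $d>\deg D$, let $\nu$ range over $\{0,\dots,d\}^m$, and put $\mu=(d,\dots,d)$. Then
$$D(z)\,z^{-\mu}=\sum_{\nu\ne0}c_\nu z^{-\nu}\tag{1}$$
with integers $c_\nu$.

We introduce a real parameter $p_\nu$ for every $\nu$. The *intended values* are $p_0=1/3$ and $p_\nu=z^{-\nu}$ for $\nu\ne0$. We write $a_j$ for the parameter intended to be $1/z_j$, and we put $\kappa=3p_0$. A parameter vector $p$ is *admissible* if $0<p_\nu\le2p_0$ for all $\nu$.

## 4 A Symmetric Network for a Diophantine Equation

We describe a *blueprint*, that is, a field
$$\Phi_i(x,p)=\beta_i(p)+\sum_{j\ne i}\omega_{ij}(p)\,x_j ,$$
whose biases $\beta_i$ and weights $\omega_{ij}=\omega_{ji}$ are linear forms in $p$ with integer coefficients. A neuron and its state have the same name, and $\bar x=1-x$. Every connection acts in both directions, and weights which are not mentioned are zero.

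| Neuron | Bias | Connections |
|---|---|---|
| trigger $\tau$ | $-G\kappa$ | as listed below |
| pulse $w$ | $-12\kappa$ | $16\kappa$ to $\tau$ |
| pulse $w'$ | $-12\kappa$ | $14\kappa$ to $\tau$ |
| gate $\gamma$ | $-4\kappa$ | $8\kappa$ to $w'$ |
| ramp $v_\nu$, for every $\nu$ | $-p_\nu$ | $6\kappa$ to $\tau$ |
| ramp $u_j$, for $1\le j\le m$ | $-2a_j$ | $6\kappa$ to $\tau$ |
| alarms $\alpha,\alpha'$ | $0$ | $\kappa$ to each other and to every monitor |

The *rate* of a ramp is the negative of its bias.

There is one *monitor* neuron for each of the following *signals*. The constant term of the signal is the bias of the monitor, and the other coefficients are its weights.

- **(M0)** $\kappa(w-w')$.
- **(M1)** $2\kappa(\bar u_j-\bar v_j)-\kappa+a_j$ for $1\le j\le m$, where $v_j$ is the ramp of rate $a_j$.
- **(M2)** $\ell-G\kappa\bar\gamma$ and $-\ell-G\kappa\bar\gamma$, where $\ell$ runs through
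$$\kappa\bar v_0-p_0,\qquad \kappa\bar v_{\nu+e_j}-a_j\bar v_\nu\quad(\nu\ne0,\ \nu_j<d),\qquad \kappa\sum_{\nu\ne0}c_\nu\bar v_\nu .$$

Finally we add *link* neurons, which are needed only in Section 5. Number the parameters from $1$ to $k$ and take a prime $P>2k$. The link neurons are the residues modulo $P$, each with bias $-G\kappa$. The $s$-th parameter is the weight between link neurons $l$ and $l+s$, for every $l$. It is also the weight between link neuron $s$ and every neuron that is not a link. In this way the connections of weight $p_\nu$ form a connected graph on all neurons, for each $\nu$.

The integer $G$ is chosen so large that, for all admissible $p$ and all states, $|\ell|\le(G-1)\kappa$ in (M2), and $\Phi_i\le-4\kappa$ for the trigger and the link neurons. This is possible because $G$ occurs neither in $\ell$ nor in the connections of these neurons.

The *main association* is $e_\tau\mapsto0$. Its one wrong bit throws all ramps to $1$, from where they sink back at their rates. A positive signal would set off the alarms, which then keep each other active. The monitors (M1) test integrality by means of the identity
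$$2\bigl(\min\{1,2at\}-\min\{1,at\}\bigr)-1=-|2at-1|\qquad(0\le at\le1).\tag{2}$$

**Lemma 2** *Let $D(z)=0$ with odd $z_j\ge5$, and give $p$ its intended values. Put $\eta_i=\eta^2$ for the ramps and $\eta_i=\eta$ for all other neurons. For all sufficiently small $\eta>0$, the network with fields $\Phi_i-\eta_i$ realizes the main association strictly.*

*Proof.* Here $\kappa=1$, and the link neurons stay at $0$. As long as the monitors and alarms are $0$, the trajectory is as follows. The trigger is $1$ at time $0$, both pulses are $1$ at time $1$, and the gate is $1$ at time $2$. At all other times these neurons are $0$. A ramp $x$ of rate $\rho$ satisfies $\bar x(1+t)=\min\{1,(\rho+\eta^2)t\}$, which is within $\eta^2/\rho$ of $\min\{1,\rho t\}$.

Ignore this deviation for a moment. Then no signal is ever positive:

- The signal (M0) vanishes.
- The signals (M2) vanish at time $2$, by (1) and the choice of $p$. They are negative at all other times.
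- For $t\le z_j$ the signal (M1) at time $1+t$ is $a_j(1-|2t-z_j|)$ by (2). This is at most $0$ because $z_j$ is odd. At the remaining times the signal is $a_j-1$.

For small $\eta$ the deviation changes each signal by less than $\eta$. By induction on time, monitors and alarms have negative fields and stay at $0$. The trajectory reaches $0$, where all fields are negative. ∎

For the converse we must allow errors in all weights and an arbitrary scale $\kappa$. The inequalities of Lemma 1 are homogeneous in $(A,b)$, so they cannot determine this scale.

**Lemma 3** *From $D$ one can compute a number $N_0$ with the following property. Let $p$ be admissible and $0<\varepsilon\le p_\nu/N_0$ for all $\nu$. Suppose that a network realizes the main association, and that $|\varphi_i(x)-\Phi_i(x,p)|\le\varepsilon$ for all $i$ and all states $x$. Then $D$ has a zero in positive odd integers $z_j\le2/a_j$.*

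*Proof.* Put $\delta=\varepsilon/\kappa$. All implied constants below can be computed from the blueprint. They do not depend on $p$, $\varepsilon$ or $N_0$. We require finitely many times that $N_0$ be large, and hence $\delta$ small, compared with these constants. In particular $\delta\le1/4$, so the link neurons stay at $0$.

*Step 1: the monitors are small on average.* Let $M(t)$ be the sum of the states of all monitors, and let $Z=\alpha+\alpha'$. Since $\sigma(s)\ge\min\{1,s\}$,
$$Z(t+1)\ge\min\{1,\ (1+\kappa)Z(t)+2\kappa M(t)-2\varepsilon\}.$$
If $Z(t)\ge2\delta$ at some time, this persists forever, contradicting convergence to $0$. Hence $Z(t)<2\delta$ for all $t$. Summing over an interval $J$ of times gives
$$\kappa\sum_{t\in J}M(t)\le\delta+\varepsilon|J|.\tag{3}$$

*Step 2: the scale is not tiny.* All fields are $O(\kappa)$, so in $t$ steps each neuron moves by $O(\kappa t)$. Choose a constant $c>0$ such that, up to time $c/\kappa$, no neuron has moved by more than $1/2$, and $\Phi_w,\Phi_{w'}$ stay within $\kappa/4$ of their initial values $4\kappa,2\kappa$.

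For $t\le L=\lfloor c/\kappa\rfloor$ we then have $w(t)-w'(t)\ge\kappa t$. The field of the monitor (M0) is at least $\kappa^2t-\varepsilon$, so its state is at least $\kappa^2t(t-1)/2-\varepsilon t$. If $\kappa\le c/6$, then $L\ge6$ and $\kappa L\ge5c/6$. This gives
$$\kappa\sum_{t=0}^{L}M(t)\ \ge\ \kappa^3\,\frac{L^3-L}{6}-\kappa\varepsilon L^2\ \ge\ \frac{c^3}{12}-c^2\delta .$$
By (3) the left side is $O(\delta)$, a contradiction. Thus $\kappa>c/6$.

Now (3), applied to single times, gives $M(t)=O(\delta)$ for all $t$. A monitor whose next state is less than $1$ has a field no greater than that next state. The alarms contribute nonnegatively to its blueprint field. Therefore
$$\text{every signal is at all times at most }O(\delta+\varepsilon)=O(\varepsilon).\tag{4}$$

*Step 3: the ramps start together.* Applying (4) to (M0) gives $w(1)-w'(1)\le O(\delta)$. On the other hand,
$$w(1)\ge\min\{1,4\kappa-\varepsilon\},\qquad w'(1)\le2\kappa+\varepsilon .$$
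For $\kappa<2/5$ the difference would be at least $\min\{1/10,c/6\}$. So $\kappa\ge2/5$, and $4\kappa-\varepsilon>1$.

It follows that $\tau(t)=0$ for $t\ge1$, and that $w$ and all ramps equal $1$ at time $1$. Then $w'(1)\ge1-O(\delta)$. The weights between gate and monitors are positive, so the field of the gate at time $1$ is at least $3\kappa>1$. Hence $\gamma(2)=1$.

From time $1$ on, the field of a ramp $x$ of rate $\rho$ is $-\rho+O(\kappa M(t)+\varepsilon)=-\rho+O(\varepsilon)$. As $\sigma$ is 1-Lipschitz,
$$\bar x(1+t)=\min\{1,\rho t\}+O(\varepsilon t).\tag{5}$$

*Step 4: the algebraic relations.* At time $2$ the gate is $1$, so (4) gives $\ell=O(\varepsilon)$ for every $\ell$ in (M2). The first of these relations says that $\bar v_0(2)=1/3+O(\delta)$. But $\bar v_0(2)=\sigma\bigl(p_0(1+O(\delta))\bigr)$. Hence $\kappa=1+O(\delta)$, and so $\kappa=1+O(\varepsilon)$. In particular all $p_\nu$ are less than $1$. By (5) the remaining relations become
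$$p_{\nu+e_j}=a_jp_\nu+O(\varepsilon),\qquad \sum_{\nu\ne0}c_\nu p_\nu=O(\varepsilon).\tag{6}$$

*Step 5: integrality.* Let $a=a_j$, and let $t$ be an integer nearest to $1/(2a)$. Then $|2at-1|\le a$ and $at<1$. Applying (2), (4) and (5) to the signal (M1) at time $1+t$ gives
$$|2at-1|\ge a-O(\varepsilon/a).$$
So one of the odd integers $z_j=2t\pm1$ satisfies $az_j=1+O(\varepsilon/a)$. Since $\varepsilon/a\le1/N_0$, we have $1/2\le az_j\le2$. Therefore $0<z_j\le2/a_j$ and $a_j=1/z_j+O(\varepsilon)$.

By (6) and induction, $p_\nu=z^{-\nu}+O(\varepsilon)$ for all $\nu\ne0$. Then (1) and (6) give $D(z)z^{-\mu}=O(\varepsilon)$, while
$$z^{-\mu}=p_\mu+O(\varepsilon)\ge N_0\varepsilon/2 .$$
Thus $|D(z)|=O(1/N_0)$. For large $N_0$ the integer $D(z)$ is zero. ∎

## 5 Learning the Weights

A learner has no reason so far to follow the blueprint. To enforce it we temporarily allow *inputs*. An input $k$ has an arbitrary trainable weight $U_{ik}$ on each neuron $i$. Each association now comes with a set $S$ of active inputs, and during its evaluation $\sum_{k\in S}U_{ik}$ is added to $b_i$. We write $g_i(y,S)$ accordingly. Lemma 1 applies unchanged.

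Let $R$ bound, for every $i$, the sum of the absolute values of all coefficients of $\beta_i$ and the $\omega_{ij}$. Put $H=2R+4$. Every neuron owns the following inputs:

- For each $\nu$ and each sign, $H+1$ *ordinary* inputs. Their nominal weight is $\pm p_\nu$ on the owner and $0$ on all other neurons.
- $N$ *fine* inputs, where $N$ will be chosen later.

A *setting* for neuron $i$ is a pair $(y,S)$, where $y$ is binary with $y_i=0$ and $S$ is a set of ordinary inputs. We require that, for each $j\ne i$, the inputs in $S$ owned by $j$ consist of $H$ inputs of nominal weight $(2y_j-1)p_0$ and at most one further input.

The purpose of this requirement is to hold all other neurons in place. For admissible $p$ and any value of $x_i$, the blueprint field of $j$ together with its nominal inputs has the sign of $2y_j-1$. Its absolute value is at least
$$Hp_0-2(R+1)p_0=2p_0.\tag{7}$$

The *value* of a setting is the linear form $\Phi_i(y,p)$ plus the nominal weights of $S$ on $i$. For every $i$ and every setting for $i$ we prescribe the following probes of $i$ at $y$.

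- **(P1)** If the value is $0$: the down probe with inputs $S$, and the up probe with inputs $S\cup\{f\}$ for each fine input $f$ of $i$.
- **(P2)** If the value is $p_0-p_\nu$ with $\nu\ne0$: the up probe with inputs $S$.
- **(P3)** If the value is $-p_\nu$: the down probe with $S$ and all fine inputs of $i$ active.

These are identities between linear forms, so the probes can be listed without knowing a zero of $D$.

**Lemma 4** *From $D$ one can compute a constant $C$ with the following property. If $N\ge C$ and a network realizes all probes, then there are an admissible $p$ and an $\varepsilon>0$ such that $\varepsilon\le Cp_\nu/N$ for all $\nu$ and, with no input active, $|\varphi_i(x)-\Phi_i(x,p)|\le\varepsilon$ for all $i$ and $x$. Each $p_\nu$ is one of the input weights of the network.*

*Proof.* Implied constants are again computable from the blueprint. They do not depend on $N$, since settings contain no fine inputs.

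Fix $i$, and let $\theta_i$ be the least weight on $i$ of one of its fine inputs. By (P1) and Lemma 1, every setting of value $0$ satisfies
$$-\theta_i<g_i(y,S)<0.\tag{8}$$
Such settings exist for every $y$. They can be chosen to avoid one prescribed input of each owner and nominal weight.

Adding an ordinary input $k$ owned by another neuron to a suitable setting, and using (8) twice, gives $|U_{ik}|<\theta_i$. Adding two inputs $k,k'$ of $i$ with opposite nominal weights gives $|U_{ik}+U_{ik'}|<\theta_i$.

Let $p_\nu^{(i)}$ be the actual weight of one input of $i$ with nominal weight $p_\nu$. Then every ordinary input has a weight on $i$ within $2\theta_i$ of its nominal weight at $p^{(i)}$. Taking $y=0$ and $y=e_j$ in (8) now gives
$$g_i(0,\emptyset)=\beta_i(p^{(i)})+O(\theta_i),\qquad A_{ij}=\omega_{ij}(p^{(i)})+O(\theta_i)\quad(j\ne i).$$

Let $\theta=\max_i\theta_i$, and let $p=p^{(i)}$ for one fixed $i$. If $\omega_{ij}=p_\nu$, then $A_{ij}=A_{ji}$ gives $p_\nu^{(i)}=p_\nu^{(j)}+O(\theta)$. These connections form a connected graph. So all the estimates above hold with the common vector $p$ and error $O(\theta)$.

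The probes (P2) give $p_\nu\le p_0+O(\theta)$. The probes (P3), at a neuron with $\theta_i=\theta$, give $N\theta\le p_\nu+O(\theta)$. For large $N$ it follows that $p_\nu\ge N\theta/2$ and that $p$ is admissible.

It remains to bound the diagonal. Consider a down probe of type (P1). Its memory $y$ is fixed, so $g_i(y,S)-A_{ii}/2\le0$. By (8), $A_{ii}>-2\theta$, and this holds for every neuron.

Together with (7) and the estimates already obtained, this shows for large $N$ that every $j\ne i$ is stable at the cue $y+e_i$. The cue is not a fixed point, so $i$ is not stable there. That is, $g_i(y,S)+A_{ii}/2<0$, and (8) gives $A_{ii}<2\theta$.

Hence $\varphi_i(x)=\Phi_i(x,p)+O(\theta)$ on the whole cube. We take for $\varepsilon$ a suitable constant multiple of $\theta$. ∎

Choose $N\ge\max\{C,CN_0\}$. Let $T_D$ consist of all probes and of the main association, the latter with no active input.

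**Theorem 1** *If some Hopfield network with inputs realizes $T_D$, then $D$ is solvable. If $D$ is solvable, then $T_D$ is realized strictly by such a network with rational weights and $W_{ii}=1$ for all $i$.*

*Proof.* The first statement follows from Lemmas 4 and 3.

For the second, take the network of Lemma 2 with a small rational $\eta$. Give the ordinary inputs their nominal weights. Give each fine input of $i$ the weight $2\eta_i$ on $i$ and $0$ elsewhere. In a probe of $i$ all other neurons stay in place by (7). The field of $i$ is then constant. It equals

- $-\eta_i$ or $\eta_i$ in the two kinds of probes (P1),
- $p_0-p_\nu-\eta_i$ in (P2),
- $-p_\nu+(2N-1)\eta_i$ in (P3).

For small $\eta$ each of these has the required sign. So $i$ moves to its target, and the memory is strictly stable. ∎

## 6 Networks Without Inputs

It is tempting to replace each input by a neuron with a strong self-connection. But the learner chooses all weights, and need not keep such a neuron constant. We use a replacement whose stability can itself be enforced by probes.

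Let $\Gamma$ be the following bipartite graph. Its vertices are points $(x,y)$ and lines $[a,c]$ with coordinates modulo $17$. A point and a line are joined if $y+c=ax$ and $x+a\ne0$, and the edge has color $x+a$. Every vertex has one edge of each of the $16$ colors, and two vertices have at most one common neighbor.

Divide the colors into four classes of four, labeled $(r,+)$ and $(r,-)$ for $r\in\{0,1\}$. Call one vertex the *root*. Each vertex $u$ stands for a *switch* consisting of two neurons $u^0,u^1$. A switch is *on* if both are $1$, and *off* if both are $0$.

Let $T$ be a task with inputs, and call its neurons the *core*. For each binary core state $x$ add four new inputs, the *holders* of $x$. Then replace every input, old or new, by its own copy of $\Gamma$. Below, all switches which are not mentioned are off.

The task $T^*$ contains every association of $T$, with the roots of its active inputs on in both cue and memory. It also contains three further associations for every input set $S$ occurring in $T$, every binary core state $x$, and every switch neuron $v=u^r$.

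To describe them, let $Y$ be the state with core $x$ and the roots of $S$ on. Choose three holders $h_1,h_2,h_3$ of $x$ whose copies do not contain $v$. Let $Q$ be a state with core $x$ in which the following switches are on:

- the roots of $h_1$ and $h_2$;
- three neighbors of $u$ along edges of class $(1-r,-)$;
- two neighbors of $u$ along edges of class $(r,+)$ if $Y_v=0$, and three such neighbors if $Y_v=1$.

Let $\Delta$ be the indicator vector of two more switches. One is the root of $h_3$. The other is a further neighbor of $u$, along an edge of class $(r,+)$ if $Y_v=0$ and of class $(r,-)$ if $Y_v=1$. All these neighbors are chosen different from the root, which is possible since each class has four colors.

The first association is $Y+\Delta\mapsto Y+\Delta$. If $Y_v=0$, the other two are the down probe of $v$ at $Q$ and its up probe at $Q+\Delta$. If $Y_v=1$, they are the up probe at $Q$ and the down probe at $Q+\Delta$.

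**Lemma 5** *If $T^*$ can be realized, so can $T$. If $T$ is realized strictly with rational weights and all $W_{ii}=1$, so is $T^*$.*

*Proof.* Suppose that a network realizes $T^*$, and fix $S$, $x$ and $v$. If $Y_v=0$, Lemma 1 gives
$$\varphi_v(Y+\Delta)-\varphi_v(Y)=(A\Delta)_v=g_v(Q+\Delta)-g_v(Q)>0 .$$
As $Y+\Delta$ is fixed, $\varphi_v(Y+\Delta)\le0$, and hence $\varphi_v(Y)<0$. If $Y_v=1$, the same argument gives $\varphi_v(Y)>0$.

These inequalities hold for every binary core state. Since the fields are affine, they hold for every core state. So no switch neuron ever moves during an association inherited from $T$. The core therefore realizes $T$, where $U_{ik}$ is the sum of the weights between $i$ and the two neurons of the root of $k$.

Conversely, take a strict realization of $T$ with $n$ core neurons. Choose an integer $B$ exceeding all $|U_{ik}|$ and all $|\varphi_i(x)|$, for any state and any set of old inputs. Give each holder of $x$ the weight $(2x_i-1)B$ on neuron $i$. Attach the weights of every input to neuron $0$ of its root.

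Let $\lambda>nB$ be an integer. Every switch neuron gets bias $-5\lambda$, self-weight $W_{vv}=1$, and weight $10\lambda$ to its partner. An edge $u\tilde u$ of class $(r,\pm)$ gives weight $\pm2\lambda$ between $u^r$ and $\tilde u^r$.

The core contributes less than $\lambda$ in absolute value to the field of any switch neuron. So a switch which is on or off stays so, with strict inequalities, whenever at most two of its neighbors are not off. This settles the inherited associations. It also shows that $Y+\Delta$ is strictly stable, because $h_3$ holds the core at $x$.

In a probe of $v=u^r$, the holders $h_1,h_2$ keep the core at $x$ whatever the value of $v$. Since $\Gamma$ is bipartite and has no 4-cycles, each switch other than $u$ has at most one neighbor which is not off. So these switches stay in place. Apart from the core, the field of the partner $u^{1-r}$ is at most $-5\lambda+10\lambda-6\lambda=-\lambda$, so the partner stays at $0$.

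Apart from the core, the field of $v$ is $\lambda$ in the up probe and $-\lambda$ in the down probe. Thus $v$ moves to its target, and the memory is strictly stable. ∎

In every association of $T_D^*$, cue and memory differ in at most one coordinate. Theorem 1 and Lemma 5 therefore give our main result.

**Theorem 2** *From a diophantine equation one can compute a number $n$ and a learning task on $\{0,1\}^n$, in which every cue differs from its memory in at most one bit, such that the following holds for the networks of Definition 1.*

1. *If the equation has no integer solution, no Hopfield network with $n$ neurons realizes the task.*
2. *If it has one, the task is realized strictly by a Hopfield network with $n$ neurons, rational weights and all $W_{ii}=1$. It is then realized by all sufficiently close networks as well.*

*In particular, the Hopfield Loading Problem is undecidable.*

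**Corollary 1** *The strictly realizable tasks form a many-one complete recursively enumerable set. There is no computable function $f$ such that every such task on $n$ neurons has a realization which reaches all its memories within $f(n)$ steps. Nor is there one such that every such task has a realization by rational weights with denominators at most $f(n)$.*

*Proof.* By openness, a strictly realizable task has a rational strict realization, and this is verified by a finite computation. Hardness follows from Theorem 2.

Realizability within a given number of steps is a first order sentence about the ordered field of real numbers, and such sentences are decidable [17]. A computable time bound would therefore separate the two cases of Theorem 2.

Finally, in a realization of $T_D^*$ each $a_j$ is a positive sum of two weights, by Lemma 4 and the proof of Lemma 5. A bound $f(n)$ on denominators would give $a_j\ge f(n)^{-2}$. By Lemma 3, a solvable $D$ would then have a zero in positive odd integers $z_j\le2f(n)^2$, which could be found by exhaustive search. ∎

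## 7 Conclusions

For the networks studied here the border of solvability is easy to describe. Whether a list of single-bit errors can be repaired in one step is a linear program. Whether it can be repaired within a given number of steps is decidable. Whether it can be repaired at all is undecidable.

The proof does not make the network simulate a Turing machine. In the intended solution of the main association, after three steps nothing moves except some neurons sinking at constant speed. The difficulty lies in choosing these speeds. The energy function, which makes the dynamics simple, is also what lets binary examples prescribe the weights.

Our assumptions should be kept in mind. We used symmetry, self-connections, the saturated-linear activation and synchronous discrete time, and we did not allow the learner to add neurons. The result says nothing about typical tasks. We leave open the corresponding problems for smooth sigmoids and for continuous time. The latter would need a different source of integers, since our test works by letting a discrete trajectory step over a forbidden interval.
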